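# The Sample Complexity of Testing Irreducible Factorizations of Distributions, With and Without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $d$ discrete variables *factorizes* over a family of sets of coordinates if it is a product of functions, one for each set. These are the hierarchical log-linear models, and independence is the case of disjoint sets. We determine the exponent of the sample complexity of testing every *irreducible* factorization, for arbitrary growing alphabet sizes and factors whose entries have subpolynomially many bits. The answer is the sum of a flattening term and a minimum cut between two factors. It can be polynomially smaller than the number of parameters. Our tester applies to every factorization and can use an untrusted prediction of the distribution. Whenever the flattening term dominates, its dependence on the prediction error is also optimal.

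## 1 Introduction

The analysis of a contingency table usually begins by asking which interactions the data require. The hypotheses are factorizations, which include independence, conditional independence, Markov random fields [Lau96], and Bartlett's model of no three-way interaction [Bar35]. Classical tests for them rely on asymptotic approximations [Hab77] or on conditioning on the margins [DS98]. They do not tell us how many samples a large table needs.

Minimax bounds are known for independence [DK16] and, in several regimes, for conditional independence [CDKS18]. In both cases the null distribution is an explicit function of its marginals, and the testers depend on that formula. Irreducible models, such as a cycle of pairwise interactions, have no such formula.

Aliakbarpour, Azizi and Stevens [AAS26] recently determined how much an untrusted prediction helps in testing independence. With $N$ cells, largest alphabet $n_1$, prediction error $\alpha$ and constant proximity, the sample complexity is $\sqrt N+(\alpha n_1N)^{1/3}$. Their tester flattens the large coordinate and handles the small ones by learning. This suggests asking what their formula becomes when the factors overlap.

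In this work, $i)$ we give an augmented tester for every factorization; $ii)$ we prove that its flattening term, which contains one factor of $\alpha$ for each large set, is optimal whenever it dominates; and $iii)$ we prove a second lower bound, in terms of minimum cuts, which gives the exact exponent for every irreducible model.

### 1.1 Problem Statement

For $S\subseteq[d]$, let $\Omega_S=\prod_{i\in S}[n_i]$ and $n_S=|\Omega_S|$. Put $\Omega=\Omega_{[d]}$ and $N=|\Omega|$. The marginal of a measure $p$ on $S$ is $p_S$.

Let $\mathcal F$ be a family of at least two subsets of $[d]$, called *facets*, which cover $[d]$ and none of which contains another. The model $\mathcal M$ consists of the distributions
$$p(x)\propto\prod_{F\in\mathcal F}\psi_F(x_F),\qquad \psi_F\ge0 .$$
Let $\mathcal M_b$ contain those whose factors can be chosen with values in $\{0\}\cup[e^{-b},1]$. We use the framework of [AIRS24].

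**Definition 1.1 (Augmented Factorization Tester).** An algorithm that receives samples from $p$ and an explicit prediction $\hat p$ is an $(\alpha,\epsilon,b)$-augmented tester if each of the following has probability at most $0.05$:

- It outputs REJECT, when $p\in\mathcal M_b$.
- It outputs ACCEPT, when $p$ is $\epsilon$-far from $\mathcal M$ in total variation distance.
- It outputs INACCURATE INFORMATION, when $d_{\rm TV}(p,\hat p)\le\alpha$.

Sample complexity is measured for the worst prediction. The case $\alpha=1$ is ordinary testing.

**Remark 1.2 (Size of the factors).** We allow any $b=N^{o(1)}$. This covers hard constraints and all factors whose entries are integers with $N^{o(1)}$ bits. We do not know whether the upper bound holds with no restriction on $b$.

### 1.2 Our Main Result

Let $\mathcal G$ be the graph on $[d]$ that joins two coordinates when they share a facet. The model is *irreducible* if $\mathcal G-S$ is connected for every subset $S$ of a facet, including $S=\emptyset$.

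Let $\kappa(F,F')$ be the least $n_S$ over sets $S$ that meet every path from $F$ to $F'$ in $\mathcal G$, including one-vertex paths. Define
$$\kappa=\max_{F\ne F'}\kappa(F,F'),\qquad \sigma_\alpha=\max_{\mathcal I\subseteq\mathcal F}\Big(N\prod_{F\in\mathcal I}\alpha\, n_F\Big)^{1/(|\mathcal I|+2)} .$$
The empty family contributes $\sqrt N$.

**Theorem 1.3 (Summary of Theorems 3.3, 4.1 and 5.1).** *Fix $d$ and $\epsilon\le1/5$. Let $\min_i n_i\to\infty$ and $\log^2N\le b\le N^{o(1)}$. For every factorization and every $\alpha\in(0,1]$, the sample complexity of augmented testing is at most*
$$\big(\sigma_\alpha+\kappa/\alpha\big)\,N^{o(1)} .$$
*This is optimal up to a factor $N^{o(1)}$ in each of the following cases:*

1. *The model is irreducible and $\alpha$ is fixed. This includes testing without a prediction.*
2. *The model is arbitrary and $\sigma_\alpha\ge\kappa/\alpha$.*

A tester for one value of $\alpha$ also works for all smaller values, and $\Omega(\sqrt N)$ samples are always necessary. The theorem therefore gives the following tight bounds, up to $N^{o(1)}$.

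| Model | Range of $\alpha$ | Sample complexity |
|---|---|---|
| Independence (recovering [AAS26]) | all | $\sqrt N+(\alpha n_1N)^{1/3}$ |
| Four-cycle on $[n]^3\times[m]$, $m\le n$ | all | $\sqrt{n^3m}+\alpha^{1/2}n^{7/4}m^{1/4}$ |
| No three-way interaction, $n_1\ge n_2\ge n_3$ | fixed | $n_1n_3+(n_1n_2)^{2/3}n_3^{1/3}$ |
| All $r$-way interactions on $[n]^d$, $2\le r<d$ | fixed | $n^{\max(r,\,d/2)}$ |

The four-cycle has about $n^2$ parameters, so it is polynomially easier to test than to learn when $m$ is polynomially smaller than $n$.

**Remark 1.4 (What remains open).** We do not determine the dependence on $\epsilon$, or the dependence on $\alpha$ when the cut term dominates. For reducible models the cut term need not be tight [CDKS18]. We make no claim about running time.

### 1.3 Technical Overview

#### 1.3.1 Background: Flattening

For a known positive measure $\nu$ of mass $O(1)$, write $\|f\|_\nu^2=\sum_xf(x)^2/\nu(x)$. Flattening [DK16] splits each cell $x$ into $\lceil N\nu(x)\rceil$ buckets. Closeness to $q$ can then be tested with $O(\sqrt N\|q\|_\nu/\epsilon^2)$ samples.

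On a domain of size $n$, a measure built from $s$ samples and an $\alpha$-accurate prediction makes $\|q\|_\nu^2$ about $1+\alpha n/s$ [AIRS24]. Up to a constant, $\sigma_\alpha$ solves $s^2=N\prod_F(1+\alpha n_F/s)$. It is the cost of testing if all factors could be flattened separately.

#### 1.3.2 Overview of our Results

**Upper Bound for a Single Bag.** We arrange the facets in a tree of bags whose separators take at most $\kappa$ values. The law of a bag given its facet has $O(\kappa)$ parameters.

Learning this conditional law in total variation is not enough. A small mass of undetected spikes, or a small bias on heavy values of the facet, can overwhelm an $\ell_2$ statistic. Our main tool is an estimator for logistic regression with arbitrary features, whose sample size is almost linear in the dimension. It finds a set of almost full mass on which its bias is negligible.

**Upper Bound for General Factorizations.** We multiply the flattenings of the bags and test that $p$ is Markov on the tree. We must then check that the bags fit together without extra factors on the separators. Linear programming duality reduces this to a statement about $O(\kappa)$ parameters, which we verify by learning.

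**Lower Bound from Heavy Entries.** We give each large factor random heavy entries. A far distribution differs from this null only by a few extra collisions. A Pólya urn computation shows that the collisions created by heavy entries hide them.

**Lower Bound for Irreducible Models.** A maximum flow lets two facets share about $\kappa$ strata. Irreducibility lets us hide the stratum from every other facet and support each stratum on a graph of large girth. A bounded number of samples from a stratum then gives no evidence against the model.

### 1.4 Related Works

**Independence Testing.** Sublinear testers originate in [BFF+01], and optimal bounds appear in [ADK15, DK16]. The closest works are [AAS26] and [CDKS18]. For two overlapping facets, $\sigma_1$ consists of three of the terms in the upper bound of [CDKS18]. We know of no published minimax characterization for irreducible models.

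**Testing Graphical Models.** In [CDKS17, DDK18] the input is promised to belong to the model. Membership testers [ADK15, ABCY23] first learn the whole model in $\chi^2$-divergence. Weaker divergences do not suffice for that reduction [DKW18]. Our tester does not learn the large factors.

**Techniques from Earlier Work.** We use the uncrossing argument of [GH61] and the contrast between real and synthetic samples from noise-contrastive estimation [MC18]. We also use outlier removal [DV04], bias correction by independent copies (see [RLTV08]), and simulation of conditionally independent samples (see [SST25]).

The lower bounds build on heavy and light elements [Val11, DK16], moment matching by duality [WY16, CJKL22], and small-range distributions [Zha12]. Long cycles already appear in the Markov bases of [DS98].

## 2 Upper Bounds for a Single Bag

In Sections 2 and 3 and Appendix B, we fix $d$, fix $\eta>0$ small in terms of $d$, and take $N$ large. Put
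$$L=N^\eta,\qquad \delta=L^{-2},\qquad \tau=L^{-3},\qquad s=\big\lceil L^{40+3|\mathcal F|}(\sigma_\alpha+\kappa/\alpha)\big\rceil .$$
Assume $b\le L$ and $\epsilon\ge1/L$. We may assume $\alpha\ge1/N$, since raising $\alpha$ to $1/N$ does not change $\sigma_\alpha$.

A *batch* is a set of $s$ fresh samples. The notation $O(\cdot)$ hides constants depending on $d$ and $\eta$, and $\lesssim$ also hides powers of $\log N$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in $p$.

Let $\mathcal M^+$ be the set of members of $\mathcal M$ with factors in $[e^{-b'},1]$, where $b'=2^dL+10\log N$. Replacing zeros by $e^{-b'}$ moves a member of $\mathcal M_b$ by at most $N^{-9}$. We will draw at most $N^3$ samples, so it suffices to prove completeness for $\mathcal M^+$.

### 2.1 Decomposing the Model

**Lemma 2.1.** *The facets can be arranged in a rooted tree, numbered $F_1,F_2,\dots$ with parents first, and given bags $B_t\supseteq F_t$ such that:*

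- *the bags containing any given coordinate form a subtree;*
- *the separator $S_t=B_t\cap B_{\mathrm{parent}(t)}$ satisfies $n_{S_t}\le\kappa$, where $S_1=\emptyset$.*

*Proof.* A separation is a pair $(U,V)$ that covers the vertices and has no edge between $U\setminus V$ and $V\setminus U$. Its weight is $n_{U\cap V}$. It separates $F$ from $F'$ if $F\subseteq U$ and $F'\subseteq V$.

We prove a more general claim by induction on the number of terminals. Take a graph with a list of cliques, called terminals, any two of which are separated with weight at most $\kappa$. Then it has a tree decomposition with one bag for each terminal, containing that terminal, and with separators of weight at most $\kappa$. One terminal needs only one bag.

Otherwise, choose terminals $F,F'$ and a lightest separation $(U,V)$ between them. Assign $F$ to $U$, $F'$ to $V$, and every other terminal to a side containing it.

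Let $H,H'$ be assigned to $U$, and let $(U',V')$ separate them with weight at most $\kappa$. Since $F'$ is a clique, we may swap $H$ and $H'$ so that $F'\subseteq V'$. The weights of the separations
$$(U\cap U',\,V\cup V')\quad\text{and}\quad(U\cup U',\,V\cap V')$$
have the same product as the weights of $(U,V)$ and $(U',V')$. The second one separates $F$ from $F'$, so the first has weight at most $\kappa$. The first separates $H$ from $H'$ and keeps $U\cap V$ on one side.

The hypothesis therefore holds for the graph induced on $U$ with $U\cap V$ made a clique, and likewise for $V$. Each of the two resulting decompositions has a bag containing this clique. Join these two bags. ∎

Let $\mathcal K_t$ be the family of kernels from $\Omega_{F_t}$ to $\Omega_{B_t}$ of the form
$$K(x\mid u)\propto \mathbf 1\{x_{F_t}=u\}\exp\Big(\sum_S\theta_S(x_S)\Big),\qquad|\theta_S|\le L^{3/2},$$
where $S$ ranges over the separators incident to $t$. It has at most $|\mathcal F|\kappa$ parameters. Summing out the branches at $t$ shows that every $\pi\in\mathcal M^+$ satisfies
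$$\pi=\prod_t\frac{\pi_{B_t}}{\pi_{S_t}},\qquad \pi_{B_t}=\pi_{F_t}K_t^\pi\quad\text{for some }K^\pi_t\in\mathcal K_t. \tag{1}$$

Put $W_t=1+\alpha n_{F_t}/s$. Expanding the product and using $s\ge\sigma_\alpha$ gives
$$N\prod_tW_t=O(\sigma_\alpha^2).\tag{2}$$
For the rest of this section we fix $t$ and drop it from the notation.

### 2.2 Augmented Flattening for a Bag

Let $\tilde p,\tilde p',\tilde p''$ be the empirical distributions of three batches. Define
$$\nu_F=\hat p_F+\tilde p_F+1/n_F,\qquad w=p_F/\nu_F,\qquad\tilde w=\tilde p'_F/\nu_F .$$
For $z\in\Omega_S$, let
$$A(z)=\mathbb E_p\big[w(x_F)\mathbf 1\{x_S=z\}\big],\qquad \tilde A(z)=\mathbb E_{\tilde p''}\big[\tilde w(x_F)\mathbf 1\{x_S=z\}\big].$$
The bag is *flagged* if $\sum_z\tilde A(z)>LW$.

**Lemma 2.2.** *If $d_{\rm TV}(p,\hat p)\le\alpha$, then w.h.p. the bag is not flagged. For every $p$, w.h.p.*
$$A(z)\le4\tilde A(z)+W/\kappa\quad\text{for all }z.\tag{3}$$
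*On this event, an unflagged bag satisfies $\mathbb E_pw\le5LW$.*

*Proof.* By Fact A.1, w.h.p. both $w$ and $\tilde w$ are everywhere $\lesssim1+n_F/s\le W/\alpha$.

If the prediction is accurate, the set $\{w>2\}\subseteq\{p_F>2\hat p_F\}$ has $p$-mass at most $2\alpha$. Hence $\mathbb E_pw\lesssim W$. This is the mean of $\sum_z\tilde A(z)$ given $\tilde p$, so Markov's inequality gives the first claim.

Let $A'(z)=\mathbb E_p[\tilde w(x_F)\mathbf 1\{x_S=z\}]$. It is the average, over the values $u$ in the second batch, of $p(x_F=u,x_S=z)/\nu_F(u)\le w(u)$. Its mean is $A(z)$. Apply Fact A.1 to this average and then to the third batch. We obtain $A(z)-4\tilde A(z)\lesssim W/(\alpha s)$, which implies (3). ∎

### 2.3 The Bag Tester

Let $\mathcal X$ be a set of at most $N^2$ covariates with known features $\phi_x\in\mathbb R^k$, where $|\phi_x|\le N$ and $k\le s/L^{30}$. We observe pairs $(x,y)$ with $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=h(x)$. Unlabelled norms and inner products of functions are those of $L^2(\mu)$.

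**Proposition 2.3.** *There is an algorithm that draws at most $sL^7$ samples and returns a set $T\subseteq\mathcal X$ and an estimator. Each call to the estimator uses $O(s)$ fresh samples and returns a function $\hat g$ supported on $T$. Let $g=\mathbb E\hat g$. W.h.p. over the construction:*

1. *$|g|\le2\tau$, $\ \mathbb E\hat g(x)^2\le1$, and $\operatorname{Var}\langle v,\hat g\rangle\lesssim\|v\|^2/s$ for every $v$.*
2. *$\mu(T^c)\le\tau+L^{13}\|h\|^2$.*
3. *If $h(x)=\tanh(\phi_x\cdot\theta^*)$ with $|\theta^*|\le N$ and all $|\phi_x\cdot\theta^*|\le L^2$, then $\|(h-g)\mathbf 1_T\|\le N^{-10}$.*

The proof is deferred to Appendix B. The first two parts hold for every input, which we need for soundness.

Given a kernel $K$, we form a *pair sample* as follows. Draw $X\sim p_B$, then $X'\sim K(\cdot\mid X_F)$, and a uniform sign $y$. The covariate is $(X,X')$ if $y=1$ and $(X',X)$ otherwise.

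> **Algorithm 1 (Bag Tester).**
>
> 1. Form a net of $\mathcal K$ by rounding parameters to multiples of $N^{-2}$. Using a batch $\tilde p$, choose $K$ in the net to minimize $\max_E|\tilde p_B(E)-(\tilde p_FK)(E)|$, where $E$ ranges over the sets $\{K'>K''\}$ for $K',K''$ in the net. Put $\nu=\nu_FK+1/n_B$.
> 2. Run Proposition 2.3 on pair samples. Reject if more than a $3\tau$ fraction of a batch of pair samples lies outside $T$.
> 3. Let $G$ be the set of $x\in\Omega_B$ for which $K(\{x':(x,x')\in T\}\mid x_F)\ge1/2$.
> 4. From one call to the estimator and one batch of pair samples, form
> $$\hat R(x)=\frac1s\sum_{i}\mathbf 1\{x_i=x,\ (x_i,x_i')\in T\}\,\big(y_i-\hat g(x_i,x_i')\big).$$
> Form an independent copy $\hat R'$. Reject if $Z=\sum_{x\in G}\hat R(x)\hat R'(x)/\nu(x)$ exceeds $\delta^2$. Otherwise pass.

**Theorem 2.4.** *Suppose $\mathbb E_pw\le5LW$. W.h.p. the following hold.*

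- *If the tester passes, then $\|p_B-p_FK\|_1=O(\delta)$ and $p_B(G^c)=O(\delta)$.*
- *If $p\in\mathcal M^+$, then the tester passes, $\|p_B-p_FK\|_1\le L^{-16}$, and $p_B(x)\le(3w(x_F)+1)\,\nu(x)$ for all $x\in G$.*

*Proof.* Write $p^0=p_FK$. For $x_F=x'_F=u$,
$$\mu(x,x')=\tfrac12\big[p_B(x)K(x'|u)+p_B(x')K(x|u)\big],\qquad(\mu h)(x,x')=\tfrac12\big[p_B(x)K(x'|u)-p_B(x')K(x|u)\big].$$
Their sums over $x'$ are $\frac12(p_B\pm p^0)(x)$. The mean of $\hat R$ is
$$R(x)=\sum_{x':(x,x')\in T}\mu(x,x')\,(h-g)(x,x').$$
Since $|g|\le2\tau$, the definitions give
$$\big\|R-\tfrac12(p_B-p^0)\big\|_1\le\mu(T^c)+2\tau,\qquad p_B(G^c)\le4\mu(T^c).\tag{4}$$
For $x\in G$ we have $R(x)\ge\frac14(1-2\tau)p_B(x)-\frac12(1+2\tau)p^0(x)$. Hence
$$p_B\le3p^0+5|R|\quad\text{on }G.\tag{5}$$

**Variance.** Restrict all vectors to $G$. By the law of total variance and part 1 of Proposition 2.3,
$$\operatorname{Var}\Big(\sum_x f(x)\hat R(x)\Big)\lesssim\frac1s\sum_x(p_B+p^0)(x)f(x)^2\quad\text{for all }f.$$
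Let $\Sigma$ be the covariance matrix of $\hat R/\sqrt\nu$. We have $\nu\ge1/N$ and $\|p^0\|_\nu^2\le\mathbb E_pw$. Together with (5) and (2), this gives
$$\|\Sigma\|_{\rm HS}^2\lesssim\frac N{s^2}\|p_B+p^0\|_\nu^2\lesssim\frac N{s^2}\big(LW+\|R\|_\nu^2\big)\le\frac{(\delta^2+\|R\|_\nu^2)^2}{L}.$$
Now $\mathbb EZ=\|R\|_\nu^2$ and $\operatorname{Var}Z\le2\|\Sigma\|_{\rm HS}\|R\|_\nu^2+\|\Sigma\|_{\rm HS}^2$. By Chebyshev's inequality, w.h.p.
$$Z=\|R\|_\nu^2\pm o\big(\delta^2+\|R\|_\nu^2\big).\tag{6}$$

**Soundness.** If the tester passes, then $\mu(T^c)\le4\tau$ and $\|R\|_\nu^2\le2\delta^2$. Since $\nu$ has mass $4$, Cauchy–Schwarz gives $\sum_G|R|\le3\delta$. The first claim follows from (4) and the identity $\|p_B-p^0\|_1=2\sum_x(p_B-p^0)_+(x)$.

**Completeness.** Let $p\in\mathcal M^+$. The logarithm of the size of the net is $\lesssim\kappa$. By Hoeffding's inequality, every difference in step 1 is within $\lesssim\sqrt{\kappa/s}$ of its population value.

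Let $K^*$ be the rounding of $K^p$. Its population differences are $O(N^{-2})$, so those of $K$ are at most $L^{-17}$. Evaluating both kernels on $E=\{K>K^*\}$ gives $\|p_B-p^0\|_1\le L^{-16}$. This is the usual minimum-distance argument [DL01].

It follows that $\|h\|^2\le\mathbb E_\mu|h|\le\|p_B-p^0\|_1\le L^{-16}$. Thus $\mu(T^c)\le2\tau$, and step 2 passes. Moreover,
$$h(x,x')=\tanh\Big(\tfrac12\sum_S\big[\theta^*_S(x_S)-\theta^*_S(x'_S)\big]\Big),$$
where $\theta^*$ is the difference between the parameters of $K^p$ and $K$. This formula specifies the features used in step 2, and part 3 of Proposition 2.3 applies to it. Hence $\|R\|_1\le N^{-10}$. Step 4 passes by (6), and (5) gives the pointwise bound. ∎

## 3 Upper Bounds for General Factorizations

We restore the index $t$, writing $K_t,G_t,\nu_t$ for the objects produced by Algorithm 1. Let $q=\prod_tp_{B_t}/p_{S_t}$, with $0/0=0$. This is the distribution that is Markov on the tree and has the same bag marginals as $p$.

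> **Algorithm 2 (Augmented Factorization Tester).**
>
> 1. Flatten each bag as in Section 2.2. If some bag is flagged, return INACCURATE INFORMATION.
> 2. Run Algorithm 1 on each bag.
> 3. Run the test of Section 3.1, which compares $p$ with $q$.
> 4. Run the test of Section 3.2, which compares $q$ with $\mathcal M$.
> 5. Return REJECT as soon as a test rejects. If none does, return ACCEPT.

In the next two lemmas we assume that steps 1 and 2 have passed, and that the conclusions of Lemma 2.2 and Theorem 2.4 hold.

### 3.1 Testing the Tree Structure

**Lemma 3.1.** *There is a test using $O(s)$ samples which w.h.p. passes if $p\in\mathcal M^+$, and passes only if $\|p-q\|_1=O(\delta)$.*

*Proof.* Let $\bar\nu_t$ be the marginal of $\nu_t$ on $S_t$. Draw a batch $\tilde p$ and define
$$Y_t=\Big\{z:\ \tilde p_{S_t}(z)\ge\delta\Big(\frac1\kappa+\bar\nu_t(z)+\frac{\tilde A_t(z)}{LW_t}\Big)\Big\}.$$
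The expression in parentheses sums to at most $6$. So w.h.p. $p_{S_t}(Y_t^c)=O(\delta)$, and $p_{S_t}$ is within a factor $2$ of $\tilde p_{S_t}$ on $Y_t$.

Call $x\in\Omega$ *good* if $x_{B_t}\in G_t$ and $x_{S_t}\in Y_t$ for every $t$. Merge all other cells into one cell $*$, so that $p(*)=O(\delta)$.

We can simulate $s$ independent samples from the merged $q$. For each $t$, sort $10s$ fresh samples of $p_{B_t}$ into queues according to $x_{S_t}$. Generate the bags in order, taking each from the appropriate queue, and output $*$ once the cell is known not to be good. Since $q_{S_t}=p_{S_t}$, Fact A.1 shows that w.h.p. no queue indexed by $Y_t$ runs out.

Define the probability distribution $\nu^\times=\prod_t\nu_t/\bar\nu_t$. Give a good cell $x$ exactly $\lceil N\nu^\times(x)\rceil$ buckets, and give $*$ exactly $N$ buckets. There are at most $3N$ buckets.

Put $Q=\prod_tL^6W_t$. Using Fact A.3, estimate the squared $\ell_2$-norm of the flattened $q$, and reject if the estimate exceeds $2Q/N$. Otherwise, test closeness of the flattened $p$ and $q$ with proximity $\delta$ and norm bound $4Q/N$. By (2), this uses at most $s$ samples from each. If the test passes, then $\|p-q\|_1=O(\delta)$, because $p(*)=O(\delta)$.

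If $p\in\mathcal M^+$, then $p=q$, and it remains to bound the norm. For $z\in Y_t$, the definition of $Y_t$ and (3) give
$$\bar\nu_t(z)\le2p_{S_t}(z)/\delta,\qquad A_t(z)\le8LW_t\,p_{S_t}(z)/\delta .$$
By the pointwise bound in Theorem 2.4,
$$\sum_{x\in G_t:\,x_{S_t}=z}\frac{\big(p_{B_t}(x)/p_{S_t}(z)\big)^2}{\nu_t(x)/\bar\nu_t(z)}\le\frac{\bar\nu_t(z)\big(3A_t(z)+p_{S_t}(z)\big)}{p_{S_t}(z)^2}\le50L^5W_t .$$
Summing out the bags from last to first gives $\sum_{x\text{ good}}q(x)^2/\nu^\times(x)\le\prod_t50L^5W_t$. The squared norm of the flattened $q$ is therefore at most $Q/N$. ∎

### 3.2 Testing the Separators by Learning

**Lemma 3.2.** *There is a test using one batch which w.h.p. passes if $p\in\mathcal M^+$, and passes only if $q$ is $O(\delta)$-close to $\mathcal M$.*

*Proof.* For $K\in\mathcal K_t$ and $v:\Omega_{S_t}\to[0,\infty)$, define two functions of $u\in\Omega_{F_t}$:
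$$D_K(u)=\|K(\cdot|u)-K_t(\cdot|u)\|_1,\qquad J_{K,v}(u)=\Big(1-\sum_xK(x|u)\,v(x_{S_t})\Big)_+ .$$
Draw a batch $\tilde p$. The test passes if some $\pi\in\mathcal M^+$ satisfies, for all $t$ and all $v$ with values in $[1/N,e^N]$,
$$\mathbb E_{\tilde p}D_{K_t^\pi}\le\delta,\qquad \mathbb E_{\pi}v+\mathbb E_{\tilde p}J_{K_t^\pi,v}\ge1-\delta.\tag{7}$$

Both functions are bounded. In the supremum norm, they are $O(1)$-Lipschitz in the $O(\kappa)$ parameters of $K$ and $\log v$. A grid and Hoeffding's inequality show that w.h.p. all the empirical means in (7) are within $\delta/2$ of their means under $p$.

If $p\in\mathcal M^+$, take $\pi=p$. The first population mean is at most $L^{-16}$. The second population expression is at least $1$, since $a+(1-a)_+\ge1$. So the test passes.

Conversely, suppose $\pi$ satisfies (7). We claim that
$$\mathbb E_\pi v+\mathbb E_pJ_{K^\pi_t,v}\ge1-2\delta\quad\text{for every }v\ge0.$$
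If some entry of $v$ exceeds $e^N$, then $\mathbb E_\pi v\ge1$, because $\pi\ge e^{-N}$. Otherwise, raising small entries to $1/N$ increases the left side by at most $1/N$. This proves the claim.

The minimum of this expression over $v\ge0$ is the dual of the linear program
$$\max\Big\{\mathbb E_p\omega:\ \ \omega:\Omega_{F_t}\to[0,1],\ \ \big((\omega p_{F_t})K_t^\pi\big)_{S_t}\le\pi_{S_t}\Big\}.$$
Take an optimal $\omega_t$ and put $r_t=(\omega_tp_{F_t})K_t^\pi$. This measure has mass at least $1-2\delta$.

The first condition of (7) and Theorem 2.4 give $\|r_t-p_{B_t}\|_1=O(\delta)$. Since $(r_t)_{S_t}\le\pi_{S_t}$, we also get $\|\pi_{S_t}-p_{S_t}\|_1=O(\delta)$. By (1), the measure
$$r=\prod_t\frac{r_t}{\pi_{S_t}}=\pi\prod_t\frac{\omega_t\,p_{F_t}}{\pi_{F_t}}$$
factorizes over $\mathcal F$.

Replace the kernels $p_{B_t}/p_{S_t}$ of $q$ by the substochastic kernels $r_t/\pi_{S_t}$, from last to first. The replacement at $t$ changes the measure in $\ell_1$ by at most
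$$\big\|p_{B_t}-r_t\,p_{S_t}/\pi_{S_t}\big\|_1\le\|p_{B_t}-r_t\|_1+\|p_{S_t}-\pi_{S_t}\|_1=O(\delta).$$
So $\|q-r\|_1=O(\delta)$, and normalizing $r$ gives the required member of $\mathcal M$. ∎

### 3.3 Analysis of the Augmented Factorization Tester

**Theorem 3.3.** *Fix $d$ and a sufficiently small $\eta>0$. For all large $N$, all $b\le N^\eta$ and all $\epsilon\ge N^{-\eta}$, Algorithm 2 is an $(\alpha,\epsilon,b)$-augmented tester. It uses at most $N^{(48+3|\mathcal F|)\eta}(\sigma_\alpha+\kappa/\alpha)$ samples.*

*Proof.* **Correctness.** Only step 1 returns INACCURATE INFORMATION, and Lemma 2.2 shows that this is unlikely for an accurate prediction. If step 1 passes, then w.h.p. the hypothesis of Theorem 2.4 holds, however poor the prediction is.

For $p\in\mathcal M^+$, the remaining tests then pass w.h.p. For any $p$, w.h.p. they all pass only if $p$ is $O(\delta)$-close to $\mathcal M$, and $O(\delta)<1/L\le\epsilon$.

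**Sample complexity.** Step 2 uses $O(sL^7)$ samples, and the other steps use $O(s)$. ∎

## 4 Lower Bounds from Heavy Entries

An augmented tester accepts, with probability at least $0.9$, every member of $\mathcal M_b$ that is $\alpha$-close to the prediction. In both lower bounds we construct a random such member whose samples resemble those of a random far distribution.

**Theorem 4.1.** *Let all $n_i$ be sufficiently large in terms of $d$. Let $\epsilon\le1/5$ and $b\ge\log(2N)$. Every augmented tester uses $\Omega_d(\sqrt N)$ samples. If $\sigma_\alpha\ge\kappa/\alpha$, it uses $\Omega_d(\sigma_\alpha)$ samples.*

*Proof.* Constants in this proof depend only on $d$. For the second claim, let $\sigma=\sigma_\alpha$, and let $F_1,\dots,F_j$ attain the maximum, listed in the order of Lemma 2.1. For the first claim, take $j=0$ and $\sigma=\sqrt N$. Define
$$Z_t=F_t\cap\bigcup_{i<t}F_i,\qquad\beta_t=\frac{\alpha\sigma}{n_{Z_t}},\qquad\rho_t=\frac{n_{F_t}}{\alpha\sigma}.$$
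Lemma 2.1 gives $n_{Z_t}\le\kappa\le\alpha\sigma$, so $\beta_t\ge1$. This bound and the definition of $\sigma$ also give
$$\prod_{t\in I}\rho_t\le\frac{n_{\bigcup_{t\in I}F_t}}{\alpha\sigma}\quad\text{for }I\ne\emptyset,\qquad\alpha^{2j}\prod_{t=1}^j\rho_t=\frac{\sigma^2}N.\tag{8}$$
Hence $\sigma^3\le\alpha N^2$ when $j\ge1$.

**The instances.** The prediction is the uniform distribution $\mathsf U$. If $j=0$, let $p=\mathsf U$. Otherwise put $a=\alpha/(20j)$.

For each $t$ and $z\in\Omega_{Z_t}$, independently draw a distribution on $\Omega_{F_t\setminus Z_t}$ from the Dirichlet law with all parameters $1/\rho_t$. To sample from $p$, go through $t=1,\dots,j$. With probability $a$, draw $x_{F_t\setminus Z_t}$ from the distribution indexed by $x_{Z_t}$ and give the sample *mark* $t$. Otherwise draw it uniformly. All remaining coordinates are uniform.

Then $p\in\mathcal M_b$ and $p\ge(1-\alpha/20)\mathsf U$, so the prediction is accurate.

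Let $E$ be the empirical distribution of $\lfloor N/10\rfloor$ independent uniform cells, and put $p'=p+0.95(E-\mathsf U)$. This distribution is $0.05$-close to $E$. Since $\sum_Fn_F\le2^dN/\min_in_i$, Lemma A.4 shows that $p'$ is $1/4$-far from $\mathcal M$ with probability at least $0.99$.

**Reduction to one collision.** Draw $\mathrm{Poi}(s)$ samples, where now $s=c\sigma$ for a small constant $c$. Except with probability $O(s^3/N^2)$, none of the points defining $E$ is drawn three times.

The numbers of points drawn once and twice are, up to total variation $O(s/N)$, independent Poisson variables. Their means are $0.95s-O(s^2/N)$ and $O(s^2/N)$. Changing the first mean to $0.95s$ costs $O(s^{3/2}/N)$.

Thus, up to total variation $O(c)$, a sample from $p'$ is a sample from $p$ together with an independent collection of *doubles*. A double is two copies of a uniform cell, and their expected number is $O(s^2/N)$. This finishes the case $j=0$.

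For $j\ge1$, the triangle inequality reduces the problem to showing that one double changes the law of the sample by $O(cN/s^2)$. We prove this with the marks revealed, giving the double all $j$ marks.

**Urn estimates.** Given marked samples $\omega$, let $c_t(\cdot)$ count those that have mark $t$ and the indicated coordinates. The probability that the next sample equals $x$ and has all marks is
$$\pi(x\mid\omega)=\frac{a^j}N\prod_t\frac{1+\rho_t\,c_t(x_{F_t})}{1+c_t(x_{Z_t})/\beta_t}.\tag{9}$$
Let $\pi_i$ be this probability after $i-1$ fully marked copies of $x$ are added to $\omega$. Then $\pi_1\le\pi_2\le\pi_3$. With $\Gamma=\prod_t(3+c_t(x_{Z_t})/\beta_t)$, we have
$$\pi_1\ge\frac{a^j}{N\Gamma},\qquad\pi_2\ge\frac{a^j\prod_t\rho_t}{N\Gamma}.$$

We claim that $\mathbb E\Gamma^2=O(1)$ when $|\omega|\le2s$. Given $O(1)$ earlier samples, the next one equals $x$ with probability at most $N^{-1}\prod_i(1+\rho_ic_i(x_{F_i}))$. Expand this product and apply (8). The next sample has a prescribed value on $Z_t$ with probability at most
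$$1/n_{Z_t}+O(1/(\alpha\sigma))=O(1/n_{Z_t}).$$
The marks $t$ are independent of the coordinates in $Z_t$. So for $i\le2j$, the $i$-th factorial moment of $c_t(z)$ is $O((as/n_{Z_t})^i)=O(\beta_t^i)$. Hölder's inequality proves the claim.

**The second moment.** Fix $n\in[s/2,2s]$. Compare $n$ samples with $n-2$ samples plus a double inserted at two random positions. The likelihood ratio is the average of $\Lambda_e$ over pairs $e$ of positions. Here $\Lambda_e=1/(N\pi_1\pi_2)$ if $e$ holds two fully marked copies of a cell $x$, with $\omega$ the other samples. Otherwise $\Lambda_e=0$.

For equal pairs, (8) gives
$$\mathbb E\Lambda_e^2=\frac1{N^2}\sum_x\mathbb E\frac1{\pi_1\pi_2}=O\Big(\frac{N^2}{\sigma^2}\Big).$$
For pairs sharing one position, condition on the other $n-3$ samples:
$$\mathbb E\Lambda_e\Lambda_{e'}=\frac1{N^2}\sum_x\mathbb E\frac{\pi_1}{\pi_2\pi_3}\le\frac1{N^2}\sum_x\mathbb E\frac1{\pi_2}=O(1).$$

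For disjoint pairs, condition on the other $n-4$ samples. Then $\mathbb E\Lambda_e\Lambda_{e'}$ is the mean, over uniform $x,x'$, of the ratio of $\pi_1\pi_2$ at $x$ before and after a double at $x'$ is added. By (9), this ratio is at most
$$\prod_t\big(1+2\cdot\mathbf 1\{x_{Z_t}=x'_{Z_t}\}/\beta_t\big)^2,$$
whose mean is $1+O(1/(\alpha\sigma))$.

The $\chi^2$-divergence is therefore $O\big(N^2/(s\sigma)^2+1/s+1/(\alpha\sigma)\big)$. Shifting the Poisson sample size by two, and restricting it to $[s/2,2s]$, costs $O(1/\sqrt s)$ in total variation. So one double changes the law by
$$O\Big(\frac N{s\sigma}+\frac1{\sqrt s}+\frac1{\sqrt{\alpha\sigma}}\Big)=O\Big(\frac{cN}{s^2}\Big),$$
where we used $\sigma^3\le\alpha N^2$. For small $c$, no tester succeeds with $s/2$ samples. ∎

## 5 Lower Bounds for Irreducible Models

**Theorem 5.1.** *For all $d$, $\eta>0$ and $\alpha>0$, there are $C,c>0$ with the following property. If the model is irreducible, all $n_i\ge C$, $\epsilon\le1/5$ and $b\ge\log^2N$, then every augmented tester uses at least $c\kappa^{1-\eta}$ samples.*

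We first construct the distribution inside one stratum. On a set of size $m$, let $P_0$ be the uniform distribution. Let $P_{1/r}$ be the random empirical distribution of $r$ independent uniform elements.

**Lemma 5.2.** *Let $J\ge1$ be an integer, and let $m\ge20J^2$ be a multiple of $10$. Put $\mathcal Z=\{0\}\cup\{1/r:r\le4J^4\}$. There are two priors on $z$ under which any $J$ samples from $P_z$ have the same law. The first is supported on $\mathcal Z$. Except with probability $40J^4/m$, the first has $z=0$ and the second has $z=10/m$.*

*Proof.* Samples from $P_{1/r}$ choose among $r$ independent uniform elements. The probability that $J$ choices induce a given partition with $i$ parts is $r(r-1)\cdots(r-i+1)/r^J$. So the law of the samples is a polynomial in $z=1/r$ of degree at most $J$, and its value at $0$ is the law for $P_0$. It suffices to match $J$ moments of $z$.

Let $f$ be a polynomial of degree at most $J$ with $|f|\le1$ on $\mathcal Z$. Let $M$ be the maximum of $|f|$ on $I=[0,1/(2J^2)]$. The Markov brothers' inequality gives $|f'|\le4J^4M$ on $I$. Every point of $I$ is within $1/(8J^4)$ of $\mathcal Z\cap I$, so $M\le1+M/2$. Hence $|f(10/m)-f(0)|\le80J^4/m$.

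By the Hahn–Banach theorem, the functional $f\mapsto f(10/m)-f(0)$ is integration against a signed measure $\zeta_+-\zeta_-$ on $\mathcal Z$ of norm at most $80J^4/m$. Its two parts have equal mass. The priors are the normalizations of $\delta_0+\zeta_+$ and $\delta_{10/m}+\zeta_-$. ∎

*Proof of Theorem 5.1.* Fix facets with $\kappa(F,F')=\kappa$, an integer $J\ge1/\eta$, and a large integer $D$. Take a bipartite graph $\Gamma$ with girth greater than $8J^4$ and with $m\ge D|V(\Gamma)|$ edges [Erd59]. By taking disjoint copies, we may assume that $10$ divides $m$ and $40J^4/m\le\alpha/2000$. Put $C_0=D^{|\mathcal F|}|V(\Gamma)|$.

**The support.** We place *labels* on connected sets of coordinates. The value of a coordinate encodes the labels of all sets that contain it. There are three kinds of label.

1. Give coordinate $i$ capacity $\log(n_i/C_0)$. By the max-flow min-cut theorem, there is a flow from $F$ to $F'$ of value at least $\log\kappa-d\log C_0$. A basic optimal solution uses at most $d$ paths. A path with flow $f$ carries a label with $\lfloor e^f\rfloor$ values.
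2. For every facet $H\ne F,F'$, the set $[d]\setminus H$ carries a label with $D$ values. This set is connected by irreducibility, and it meets both $F$ and $F'$.
3. Take a shortest path $v_0,\dots,v_l$ from $F\setminus F'$ to $F'\setminus F$ in the connected graph $\mathcal G-(F\cap F')$. Only $v_0$ lies in $F$, and only $v_l$ lies in $F'$. The set $\{v_0\}$ carries a left vertex $y$ of $\Gamma$, and $\{v_1,\dots,v_l\}$ carries a right vertex $y'$.

The capacities ensure that all labels fit in the alphabets. Let $X\subseteq\Omega$ be the set of cells that encode consistent labels with $yy'$ an edge of $\Gamma$. These conditions involve only vertices and edges of $\mathcal G$, so the indicator of $X$ factorizes over $\mathcal F$.

The labels of the first two kinds define the *stratum*. There are $n\ge\kappa/(2C_0)^d$ strata, and each is a copy of the edge set of $\Gamma$.

On $X$, the facet $F$ sees exactly the stratum and $y$, and $F'$ sees exactly the stratum and $y'$. Every other facet misses a label with $D$ values. The functions $\sum_Hf_H(x_H)$ restricted to $X$ therefore span a space of dimension at most $|\mathcal F||X|/D$.

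**The instances.** The prediction is uniform on $X$. Give each stratum mass $1/n$ and an independent conditional distribution $P_z$, with $z$ drawn from one of the priors of Lemma 5.2. With probability at least $0.99$, at most an $\alpha/20$ fraction of the strata have an exceptional value of $z$.

Under the second prior, the distribution is then $0.05$-close to the empirical distribution of $|X|/10$ independent points, $m/10$ from each stratum. For large $D$, Lemma A.4 shows that it is $1/4$-far from $\mathcal M$ with overall probability at least $0.98$.

Under the first prior, the distribution is then $\alpha/20$-close to the prediction. We show that it is also $N^{-5}$-close to $\mathcal M_b$. The factors on $F$ and $F'$ let us choose weights $f(y)g(y')$ separately in each stratum. Constant weights give $P_0$.

Any other $P_z$ is supported on at most $4J^4$ edges. By the girth condition, their endpoints induce a forest. Give the other edges of this forest weight $N^{-10}$, and give all vertices outside it weight zero. On a forest, any positive edge weights can be written as $f(y)g(y')$ by solving outward from a root in each component. The nonzero values of $f$ and $g$ lie between $N^{-O(J^4)}$ and $N^{O(J^4)}$. After rescaling, the factors are admissible for $b\ge\log^2N$.

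**Indistinguishability.** Draw $s\le n^{J/(J+1)}$ samples. The probability that some stratum receives more than $J$ of them is at most $n(s/n)^{J+1}/(J+1)!\le1/2$. Outside this event, the samples have the same law under both priors.

The two acceptance probabilities thus differ by at most $1/2$. A correct tester would make them differ by more than $3/4$. ∎

## Appendix A Background Results

**Fact A.1 (Chernoff).** Let $\tilde a$ be the average of $s$ i.i.d. variables in $[0,M]$ with mean $a$. With probability at least $1-N^{-5}$, both $a-2\tilde a$ and $\tilde a-2a$ are at most $O(M\log N/s)$.

**Fact A.2 (Matrix Bernstein [Tro12]).** Let $v_1,\dots,v_n\in\mathbb R^k$ be i.i.d., with $|v_i|^2\le\Lambda$ and $\mathbb Ev_iv_i^\top\preceq I$. For $\gamma\le1$, the average of $v_iv_i^\top$ is within $\gamma$ of its mean in operator norm, except with probability $2k\exp(-\Omega(n\gamma^2/\Lambda))$.

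**Fact A.3 ([CDVV14, DK16, AIRS24]).** On a domain of size $O(N)$, the following can be done with failure probability $1/N$.

- Estimate $\|q\|_2^2$ within a factor $1\pm\frac12$, using $O(\sqrt N\log N)$ samples.
- Given $\beta\ge\|q\|_2^2$, distinguish $p=q$ from $d_{\rm TV}(p,q)>\delta$, using $O(N\sqrt\beta\log N/\delta^2)$ samples from each.

**Lemma A.4.** *There is an absolute $c_0>0$ with the following property. Suppose the functions $\sum_Ff_F(x_F)$, restricted to $X\subseteq\Omega$, span a space of dimension $k\le c_0|X|$. Let $E$ be the empirical distribution of $\lfloor|X|/10\rfloor$ independent points whose average law is uniform on $X$. With probability at least $0.99$, $E$ is at distance at least $0.3$ from $\mathcal M$.*

*Proof.* By continuity, it suffices to consider $q\in\mathcal M$ with positive factors. The set $H_q=\{x\in X:q(x)>5/|X|\}$ has size at most $|X|/5$. It is the positivity set of a function in the given space, so Sauer's lemma allows at most $(e|X|/k)^k$ such sets.

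By Hoeffding's inequality and a union bound, with probability at least $0.99$ they all satisfy $E(H_q)\le2/5$. Every atom of $E$ outside $H_q$ has mass at least $2q(x)$. Hence $d_{\rm TV}(E,q)\ge\frac12\cdot\frac35$. ∎

## Appendix B Omitted Proofs from Section 2

Put $\lambda=N^{-50}$ and
$$H(T)=\sum_{x\in T}\mu(x)\phi_x\phi_x^\top+\lambda I .$$
The *leverage* of $x$ in $T$ is $\phi_x^\top H(T)^{-1}\phi_x$. The set $T$ is *$\Lambda$-balanced* if all its points have leverage at most $\Lambda$.

### B.1 Finding a Balanced Set

The determinant argument below follows [DV04]. The random thresholds let us find a set that is balanced for the unknown $\mu$ using nearly linearly many samples.

**Lemma B.1.** *Given $A\subseteq\mathcal X$ and $\Lambda\ge50$, one can use $\lesssim\Lambda$ samples to find $T\subseteq A$ such that, with probability $1-O(1/N)$, the set $T$ is $\Lambda$-balanced and $\mu(A\setminus T)\lesssim k/\Lambda$.*

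*Proof.* A union of $\Lambda$-balanced sets is $\Lambda$-balanced. So $A$ has a largest such subset, $\operatorname{core}(A,\Lambda)$, which grows with $\Lambda$. It is obtained by repeatedly deleting any point of leverage greater than $\Lambda$.

Deleting such a point $x$ multiplies $\det H$ by at most $e^{-\Lambda\mu(x)}$. The determinant always lies between $\lambda^k$ and $(N^2+1)^k$. Hence
$$\mu\big(A\setminus\operatorname{core}(A,\Lambda)\big)\lesssim k/\Lambda.\tag{10}$$

Let $\widetilde{\operatorname{core}}$ be the core computed from the empirical measure of $O(\Lambda\gamma^{-2}\log N)$ samples, where $\gamma\le1$. We claim that, with probability $1-O(N^{-2})$,
$$\operatorname{core}(A,\Lambda)\subseteq\widetilde{\operatorname{core}}(A,e^\gamma\Lambda)\subseteq\operatorname{core}(A,e^{2\gamma}\Lambda).\tag{11}$$
The first inclusion follows from Fact A.2 applied to $\operatorname{core}(A,\Lambda)$.

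For the second, compute $\operatorname{core}(A,e^{2\gamma}\Lambda)$ by always deleting a point of largest leverage. Suppose $x$ is deleted from $A'$ with leverage $l$, and put $v=H(A')^{-1}\phi_x/l$. Then $v\cdot\phi_x=1$, every $x'\in A'$ has $|v\cdot\phi_{x'}|\le1$, and $v^\top H(A')v=1/l<e^{-2\gamma}/\Lambda$.

By a Chernoff bound, the empirical value of this quadratic form is less than $e^{-\gamma}/\Lambda$. So $x$ has empirical leverage greater than $e^\gamma\Lambda$ in $A'$. The deletion sequence does not depend on the sample, and a union bound over it proves (11).

Now take $r=\lceil100\log N\rceil$, $\gamma=1/r$, $T_0=A$ and $\Lambda_0=\Lambda/50$. In round $i\le r$, choose $\Lambda_i\in\{\Lambda_{i-1},e^{2\gamma}\Lambda_{i-1}\}$ with a fair coin. Using fresh samples, set $T_i=\widetilde{\operatorname{core}}(T_{i-1},e^\gamma\Lambda_i)$.

Let $C_i=\operatorname{core}(T_i,\Lambda_i)$. When (11) holds, $C_i=\operatorname{core}(T_{i-1},\Lambda_i)\supseteq C_{i-1}$, and
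$$T_i\setminus C_i\subseteq\operatorname{core}(T_{i-1},e^{2\gamma}\Lambda_i)\setminus\operatorname{core}(T_{i-1},\Lambda_i).$$
For the two values of the coin, the sets on the right are disjoint subsets of $T_{i-1}\setminus C_{i-1}$. So the expectation of $\mu(T_i\setminus C_i)$, restricted to the event that (11) has held so far, halves in each round. With probability $1-O(1/N)$, we get $\mu(T_{r-1}\setminus C_{r-1})\le\lambda/N^2$.

Return $T=T_r$. It contains $C_{r-1}$, so $H(T_{r-1})\preceq2H(T)$. By (11), its points have leverage at most $2e^{2\gamma}\Lambda_r\le\Lambda$ in $T$. It also contains $C_0$, so (10) bounds the deleted mass. ∎

### B.2 Proof of Proposition 2.3

Put $\Lambda=kL^{10}$. Choose a constant $D=D(\eta)$ with $\tau^D\le N^{-30}$. Let $P(a)=\sum_{r=1}^Dc_ra^r$ be the Taylor polynomial of $\tanh$. Then $|P-\tanh|\le N^{-25}$ on $[-\tau,\tau]$.

**The algorithm.** There are $L^6$ phases. Each starts from the set left by the previous one, and the first starts from $\mathcal X$. A phase applies Lemma B.1 to obtain $T_0$, and sets $\hat\theta_0=0$.

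Suppose we have defined a set $T_j$ and an estimator that returns independent copies of a vector $\hat\theta_j$. Write
$$H_j=H(T_j),\qquad\theta_j=\mathbb E\hat\theta_j,\qquad a_j(x)=\phi_x\cdot\theta_j .$$
From $D$ independent copies, define
$$\hat g_j(x)=\mathbf 1_{T_j}(x)\sum_{r=1}^Dc_r\prod_{i=1}^r\phi_x\cdot\hat\theta_j^{(i)} .$$
Its mean is exactly $g_j=\mathbf 1_{T_j}P(a_j)$. For $j<D$, the phase continues as follows.

1. Use a batch to fix an empirical version $\tilde H_j$ of $H_j$. By Fact A.2, $\|H_j^{1/2}\tilde H_j^{-1}H_j^{1/2}-I\|\le\tau^2$.
2. Define the next estimator. Each call uses $D$ new copies of $\hat\theta_j$ and a new batch, and returns
$$\hat\theta_{j+1}=\hat\theta_j^{(1)}+\tilde H_j^{-1}\Big(\frac1s\sum_{i:\,x_i\in T_j}\phi_{x_i}\big(y_i-\hat g_j(x_i)\big)-\lambda\hat\theta_j^{(1)}\Big).$$
3. Call it once, and delete from $T_j$ all points with $|\phi_x\cdot\hat\theta_{j+1}|>\tau/2$. Apply Lemma B.1 to the rest to obtain $T_{j+1}$.

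The phase leaves the set $T_D$. The output is $T_D$ and $\hat g_D$ from the last phase.

The recursion has constant depth, so a call costs $O(s)$ samples and the construction costs $O(sL^6)$. Each of its $O(L^6)$ steps will fail with probability $O(1/N)$, and we assume none does. Expectations below are over fresh calls, with the sets and matrices fixed.

**Part 1.** Let $\ell=\lceil10\log N\rceil$, and let $\|\cdot\|_{L^\ell}$ be the moment norm of a random variable. Write $|u|_M^2=u^\top Mu$. We prove by induction that $|a_j|\le\tau$ on $T_j$ and
$$\|u\cdot(\hat\theta_j-\theta_j)\|_{L^\ell}\lesssim|u|_{H_j^{-1}}/\sqrt s\quad\text{for all }u.\tag{12}$$
We will repeatedly use the following consequence of Cauchy–Schwarz:
$$\Big|\sum_{x\in T_j}\mu(x)v(x)\phi_x\Big|_{H_j^{-1}}\le\|v\|.\tag{13}$$

Assume both claims for $j$, and put $\hat a^{(i)}(x)=\phi_x\cdot\hat\theta_j^{(i)}$. Since $T_j$ is balanced, (12) gives $\|\hat a^{(i)}(x)\|_{L^\ell}\le2\tau$ on $T_j$. By independence, $\|\hat g_j(x)\|_{L^\ell}\le3\tau$. Taking a maximum over $x$ loses a factor of at most $|\mathcal X|^{1/\ell}\le2$ in these bounds.

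Now telescope:
$$\prod_{i\le r}\hat a^{(i)}-a_j^r=\sum_{i\le r}\big(\hat a^{(i)}-a_j\big)\,a_j^{r-i}\prod_{i'<i}\hat a^{(i')}.$$
In the $i$-th term, condition on the earlier copies and apply (12) and (13). This gives
$$\|\langle v,\hat g_j-g_j\rangle\|_{L^\ell}\lesssim\|v\|/\sqrt s.\tag{14}$$

Let $|u|_{H_j^{-1}}=1$ and $v(x)=\mathbf 1_{T_j}(x)\,u^\top\tilde H_j^{-1}\phi_x$. Then $\|v\|\le2$ and $|v|\le2\sqrt\Lambda$. The fluctuation $u\cdot(\hat\theta_{j+1}-\theta_{j+1})$ is a sum of three terms.

- The term $(u-\lambda\tilde H_j^{-1}u)\cdot(\hat\theta_j^{(1)}-\theta_j)$ is bounded by (12), since $\lambda I\preceq H_j$.
- The term $-\langle v,\hat g_j-g_j\rangle$ is bounded by (14).
- The last term is the sampling error of $v(x)(y-\hat g_j(x))$. Given $\hat g_j$, Bernstein's inequality bounds its $L^\ell$ norm by $O\big((1+\max|\hat g_j|)(\sqrt{\ell/s}+\ell\sqrt\Lambda/s)\big)$.

Each term is $\lesssim1/\sqrt s$ in $L^\ell$. Since $H_{j+1}\preceq H_j$, this proves (12) for $j+1$.

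Taking $u$ proportional to $\phi_x$, Markov's inequality also shows that the call in step 3 is within $\tau/4$ of $a_{j+1}$ throughout $T_j$, except with probability $O(1/N)$. Thus the points kept have $|a_{j+1}|\le\tau$, and the points deleted by the threshold have $|a_{j+1}|\ge\tau/4$. This completes the induction. The bounds on $\hat g_D$ give part 1.

**Part 2.** The means satisfy
$$\theta_{j+1}=\theta_j+\tilde H_j^{-1}\Big(\sum_{x\in T_j}\mu(x)\phi_x\big(h(x)-g_j(x)\big)-\lambda\theta_j\Big).\tag{15}$$
Since $|g_j|\le2|a_j|$, (13) gives $|\theta_{j+1}|_{H_j}=O(|\theta_j|_{H_j}+\|h\|)$. The depth is constant, so this is $O(\|h\|)$.

By Markov's inequality and Lemma B.1, each step deletes mass $\lesssim\|h\|^2/\tau^2+L^{-10}$. Summing over the $O(L^6)$ steps gives part 2.

**Part 3.** Put $a^*(x)=\phi_x\cdot\theta^*$ and $e_j=\theta^*-\theta_j$. Call $x$ *bad* if $|a^*(x)|>3\tau$. Define the potential
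$$\Phi(T)=\big\|(|a^*|-\tau)\,\mathbf 1\{x\in T,\ x\text{ bad}\}\big\|.$$
We show that each phase reduces it.

Let $f(a)=a-\tanh a$ and $r_j=\mathbf 1_{T_j}\big(f(a^*)-f(a_j)\big)$. On $T_j$, we have $h-g_j=\phi\cdot e_j-r_j\pm N^{-25}$. So (15) and (13) give
$$|e_{j+1}|_{H_j}\le\tau^2|e_j|_{H_j}+(1+\tau^2)\big(\|r_j\|+N^{-25}+\sqrt\lambda\,|\theta^*|\big).$$

At a point that is not bad, $|r_j|\le9\tau^2|a^*-a_j|$, because $f'=\tanh^2$. At a bad point, the bound $|a^*|\le L^2$ gives
$$|r_j|\le|a^*|-\tanh(3\tau)+\tau^3\le|a^*|-2\tau\le(1-L^{-5})(|a^*|-\tau).$$
Combining these estimates,
$$|e_{j+1}|_{H_{j+1}}\le11\tau^2|e_j|_{H_j}+(1+\tau^2)(1-L^{-5})\,\Phi(T_0)+N^{-20}.$$

Iterate this $D$ times, using $\tau^2=L^{-6}$ and $|e_0|_{H_0}\le L^2+1$. Since $|a_D|\le\tau$ on $T_D$, we obtain
$$\Phi(T_D)\le|e_D|_{H_D}\le\big(1-\tfrac12L^{-5}\big)\Phi(T_0)+N^{-19}.$$
After $L^6$ phases, $|e_D|_{H_D}\le N^{-11}$. Finally, $|h-g_D|\le|a^*-a_D|+N^{-25}$ on $T_D$, which proves part 3. ∎
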